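# Simulation-Equivalence Control of Fuzzy Discrete Event Systems: Undecidability for Max-Product Automata and a Classification of Finitely Generated Degree Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fuzzy discrete event systems (FDESs) modeled by max-min automata, two simulation tests decide whether a supervisor can make the plant simulation equivalent to a specification. We study the same problem, with one supervisor observing all events, when simulation and parallel composition are governed by an arbitrary continuous t-norm. Fix the t-norm, and let the input degrees range over an algebra $L$ generated from finitely many numbers by the t-norm and its residuum. The supervisor may use arbitrary real degrees. First, we give a necessary and sufficient condition for the existence of a supervisor. Then we determine the complexity for every such $L$. The problem is in P if $L$ is idempotent, EXPTIME-complete if $L$ is finite and not idempotent, Ackermann-complete if $L$ is infinite but has no infinite ascending chain, and undecidable otherwise. Finite supervisors are as powerful as infinite ones exactly in the three decidable cases. In particular, the problem is undecidable for max-product automata with rational degrees, even for one fixed specification with 14 states and three fully controllable events.

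## I. Introduction

Supervisory control of discrete event systems (DESs) originates with Ramadge and Wonham [1], who asked for a controlled system that generates a prescribed language. Languages do not record branching, so finer objectives were introduced for nondeterministic plants. Zhou and Kumar [2] solved the control problem for simulation equivalence. Bisimulation was treated in [3], [4], and simulation with required events in [5].

Lin and Ying [6] introduced fuzzy DESs (FDESs) for systems whose states and transitions hold only to a degree. Their model is the max-product automaton. Language-based control was developed by Qiu [7] and by Cao and Ying [8]. Simulations between fuzzy automata over residuated lattices were studied in [9], [10], and between weighted automata in [11].

The closest work is that of Deng and Qiu [12]. They proved that a max-min plant $G$ can be made simulation equivalent to a specification $R$ if and only if $R\subseteq G$ and $G\|R^{+}\subseteq R$. Here $\subseteq$ denotes fuzzy simulation, and $R^{+}$ is obtained from $R$ by adding one state. Their proof rests on the fact that parallel composition is a greatest lower bound for $\subseteq$. To secure the properties it needs, they composed by minimum in place of the tensor product of [7]; see [12, Remark 2].

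This leaves the original max-product model untreated, together with every other t-norm. We know of no published decision procedure or lower bound for the problem of [12] in these models. In this paper we settle it for every continuous t-norm and every finitely generated algebra $L$ of input degrees. The main contributions are as follows.

1. In Section III we give a necessary and sufficient condition for the existence of a supervisor. If $L$ has no infinite ascending chain, we show that any supervisor, even one with infinitely many states and arbitrary real degrees, can be replaced by a finite one that can be computed.

2. In Section IV we show that, once $L$ has a non-idempotent element, the control problem can express games of imperfect information, although the supervisor observes every event. We also show that energy games without observations and with incommensurable weights simulate counter machines. With integer weights and given initial energy, such games are decidable [13].

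3. In Section V we obtain the following classification. The upper bounds also cover the range problem of [12]. The lower bounds need only a single specification and fully controllable events.

| Algebra $L$ | Typical case | Existence of a supervisor |
|---|---|---|
| idempotent | max-min | in P (essentially [12]) |
| finite, not idempotent | Łukasiewicz, degrees $0,\frac12,1$ | EXPTIME-complete |
| infinite, no infinite ascending chain | max-product, generated by $\frac12$ | Ackermann-complete |
| has an infinite ascending chain | max-product, generated by $\frac12,\frac13$ | undecidable |

Decidability is also known to depend on the t-norm for a different problem, consistency in fuzzy description logics [14].

Section II fixes the model, and Section VI concludes. Two proofs are postponed to the appendices.

## II. Fuzzy Discrete Event Systems

### A. FDESs and Fuzzy Simulation over a t-Norm

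Throughout, $*$ is a continuous t-norm, that is, a continuous, associative, commutative and monotone operation on $[0,1]$ with unit $1$. Its residuum is $s\to t=\max\{c: s*c\le t\}$. All automata in an instance share a finite event set $\Sigma$.

**Definition 1.** An FDES $G$ consists of a nonempty state set $X$, initial and marked degrees $i_G,f_G:X\to[0,1]$, and a matrix $\sigma_G:X\times X\to[0,1]$ for each $\sigma\in\Sigma$. The parallel composition $G\|S$ has the product state set, and its degrees are combined by $*$. For example,
$$\sigma_{G\|S}((x,y),(x',y'))=\sigma_G(x,x')*\sigma_S(y,y').$$

For the minimum this is the composition of [12]. For the product it is the composition of max-product automata in [7].

**Definition 2.** We write $G_1\subseteq G_2$ if there is a *fuzzy simulation* $\phi:X_1\times X_2\to[0,1]$, that is, a map such that:

- **(S1)** for each $x$ there is $y$ with $i_{G_1}(x)\le i_{G_2}(y)*\phi(x,y)$;
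- **(S2)** $f_{G_1}(x)*\phi(x,y)\le f_{G_2}(y)$ for all $x,y$;
- **(S3)** for all $\sigma,x,x',y$ there is $y'$ with $\phi(x,y)*\sigma_{G_1}(x,x')\le\sigma_{G_2}(y,y')*\phi(x',y')$.

For finite automata these are the matrix inequalities of [9] and [12, Definition 4].

**Definition 3.** An *instance* consists of finite FDESs $G,R_1,R_2$, with state sets $X,Q_1,Q_2$, and uncontrollability degrees $\Sigma_{uc}:\Sigma\to[0,1]$. An FDES $S$ is *compatible* if for all $y,\sigma$ there is $y'$ with $\sigma_S(y,y')\ge\Sigma_{uc}(\sigma)$. A *generalized solution* is a compatible $S$ such that
$$R_1\subseteq G\|S\subseteq R_2 .$$
A *solution* is a generalized solution with finitely many states. In a *target* instance $R_1=R_2=R$, so the requirement is simulation equivalence of $G\|S$ and $R$.

We always denote the first of the two simulations by $\psi$ and the second by $\phi$.

**Example 1.** Take the product t-norm, events $a,b$, and $\Sigma_{uc}=0$. Let all states be initial and marked to degree $1$. The plant has a state $x_1$ with an $a$-loop of degree $\frac12$ and a $b$-loop of degree $1$. It has a second state $x_2$ with only an $a$-loop, of degree $1$. The specification $R$ is a copy of $x_1$.

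The two conditions of [12] hold, but there is no solution. Indeed, $R\subseteq G\|S$ forces $S$ to have a state $y$ with initial degree $1$ and an $a$-transition of degree $1$. Then $R$ cannot match the $a$-transition of $(x_2,y)$.

### B. Algebras of Degrees

**Definition 4.** A *degree algebra* $L$ is the closure under $*$ and $\to$ of a finite set $D\subseteq[0,1]$ containing $0$ and $1$. The *range problem* over $L$ asks whether an instance with degrees in $L$ has a solution. The *target problem* is its restriction to target instances.

Here $*$ and $D$ are fixed, and the input degrees are written as terms over $D$. No restriction is placed on the degrees of $S$, $\psi$ or $\phi$. We say that $L$ satisfies the *ascending chain condition* (ACC) if it contains no infinite strictly increasing sequence.

We use the ordinal sum theorem [15, Ch. 5]. It states that the non-idempotent points of $*$ form disjoint open intervals $(l,r)$ with idempotent endpoints, called *components*. Each component has a decreasing bijection $h:[l,r]\to[0,N]$, where $0<N\le\infty$, such that
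$$h(s*t)=\min\{h(s)+h(t),N\}.$$
Moreover, $s*t=s$ whenever $s\le u\le t$ for some idempotent $u$.

Define the *cost* of any $t\in[0,1]$ in this component by $H(t)=h(\min\{\max\{t,l\},r\})$. Then $H$ is nonincreasing, and
$$H(s*t)=\min\{H(s)+H(t),N\}\qquad(s,t\in[0,1]).\tag{1}$$

A component is *active* if it meets $D$. Its *group* $\Gamma$ is the subgroup of $\mathbb R$ generated by $h(D\cap(l,r))$, together with $N$ if $N<\infty$.

**Lemma 1.** The algebra $L$ is the union of $D$ and the sets $h^{-1}(\Gamma\cap(0,N])$ of the active components. Consequently:

1. $L$ is idempotent if and only if no component is active;
2. $L$ satisfies ACC if and only if every active component has a cyclic group;
3. $L$ is finite if and only if every active component has a cyclic group and $N<\infty$.

*Proof.* Let $s>t$. If both lie in $[l,r)$ for one component, then $h(s\to t)=h(t)-h(s)$. Otherwise $s*t=s\to t=t$. Hence the stated union is closed under both operations, and it contains $L$.

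Conversely, fix an active component, and let $M$ consist of $0$ and the finite values of $h$ on $L\cap[l,r)$. This set is closed under nonnegative differences. If $N=\infty$, it is also closed under sums, so it contains $\Gamma\cap[0,\infty)$. If $N<\infty$, it contains $N$, the cost of a high power of a generator. Its image in $\mathbb R/N\mathbb Z$ is then a subgroup, so $M\supseteq\Gamma\cap[0,N]$.

The three consequences follow because a subgroup of $\mathbb R$ is either cyclic or dense. ∎

## III. Fuzzy Simulation-Equivalence Control of FDESs

### A. Controllability Sets

We first describe a supervisor state by what the two simulations demand of it. This is a graded version of the subset constructions for crisp systems in [4], [5], and we borrow the name of the notion from [5].

A *profile* is a pair $p=(e,b)$ of maps $e:Q_1\times X\to[0,1]$ and $b:X\times Q_2\to[0,1]$. It has $d=|X|(|Q_1|+|Q_2|)$ entries. For profiles $p=(e,b)$ and $p'=(e',b')$, put
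$$\begin{aligned}
i(p)&=\min_x\Big(i_G(x)\to\max_q\,[i_{R_2}(q)*b(x,q)]\Big),\\
f(p)&=\min_{x,q}\Big([f_G(x)*b(x,q)]\to f_{R_2}(q)\Big),\\
\sigma(p,p')&=\min_{x,x',q}\Big([b(x,q)*\sigma_G(x,x')]\to\max_{q'}\,[\sigma_{R_2}(q,q')*b'(x',q')]\Big).
\end{aligned}\tag{2}$$

**Definition 5.** A set $P$ of profiles is a *controllability set* if

- **(C0)** for each $q\in Q_1$ there are $x$ and $p=(e,b)\in P$ with $i_{R_1}(q)\le i_G(x)*i(p)*e(q,x)$,

and every $p=(e,b)\in P$ satisfies:

- **(C1)** $f_{R_1}(q)*e(q,x)\le f_G(x)*f(p)$ for all $q,x$;
- **(C2)** for all $\sigma,q,q',x$ there are $x'$ and $p'=(e',b')\in P$ with $e(q,x)*\sigma_{R_1}(q,q')\le\sigma_G(x,x')*\sigma(p,p')*e'(q',x')$;
- **(C3)** for each $\sigma$ there is $p'\in P$ with $\Sigma_{uc}(\sigma)\le\sigma(p,p')$.

Let $S_P$ be the FDES with state set $P$ and degrees (2).

**Theorem 1.** An instance has a generalized solution if and only if it has a controllability set. It has a solution with at most $n$ states if and only if it has a controllability set with at most $n$ profiles.

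*Proof.* For sufficiency, let $P$ be a controllability set. For $p=(e,b)\in P$ put $\psi(q,(x,p))=e(q,x)$ and $\phi((x,p),q)=b(x,q)$. By (2) and residuation, $\phi$ is a simulation from $G\|S_P$ to $R_2$. Conditions (C0)–(C2) are (S1)–(S3) for $\psi$, and (C3) is compatibility.

For necessity, let $S,\psi,\phi$ be given. Assign to each state $y$ the profile $p_y=(\psi(\cdot,(\cdot,y)),\phi((\cdot,y),\cdot))$. Conditions (S1)–(S3) for $\phi$ say that
$$i_S(y)\le i(p_y),\qquad f_S(y)\le f(p_y),\qquad \sigma_S(y,y')\le\sigma(p_y,p_{y'}).$$
Substituting these bounds into the conditions for $\psi$ and into compatibility gives (C0)–(C3) for the set of all $p_y$. ∎

### B. Synthesis under the Ascending Chain Condition

In this subsection $L$ satisfies ACC. We rescale $h$ in every active component so that $\Gamma=\mathbb Z$.

Let $0=u_0<\dots<u_m=1$ list the idempotents of $L$ and the endpoints of the active components. Put $\hat L=L\cup\{u_0,\dots,u_m\}$. By Lemma 1, this is again a degree algebra.

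**Lemma 2.** If an instance over $L$ has a generalized solution, then it has a controllability set contained in $\hat L^d$.

*Proof.* See Appendix A. The proof rounds the degrees of the supervisor and carries the rounding error in its state. ∎

The set obtained may be infinite, so we next bound its entries. For $t\in\hat L$, let $\|t\|=h(t)$ if $t$ lies in a component with $N=\infty$, and let $\|t\|=0$ otherwise. Then $\|s*t\|\le\|s\|+\|t\|$, and each set $L_n=\{t\in\hat L:\|t\|\le n\}$ is finite.

Put $t|n=t$ if $\|t\|\le n$. Otherwise let $t|n$ be the left endpoint of the component of $t$. Thus $t|n\le t$ and $t|n\in L_n$. We apply this operation to profiles entrywise. For $a,t\in\hat L$ we have
$$s\in L_n\ \text{ and }\ s\le a*t\quad\Longrightarrow\quad s\le a*(t|n).\tag{3}$$
Indeed, suppose that $t|n=l\ne t$. Then $s\le t$ and $\|s\|<\|t\|$ force $s\le l$. Hence $s\le\min\{a,l\}=a*l$.

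Let $W\ge1$ be an integer bounding the norms of all degrees in the instance.

**Lemma 3.** Let $P\subseteq\hat L^d$ be a controllability set. Then (C0) has witnesses of the form $p|2W$ with $p\in P$. For all $p\in P$ and $n\in\mathbb N$, the profile $p|n$ satisfies (C1)–(C3), with witnesses of the form $p'|(2n+2W)$, where $p'\in P$.

*Proof.* Lowering a profile lowers $e$ and raises $f(p)$, so (C1) is preserved.

For (C2), take the witnesses $x',p'$ for $p$. Put $c=\sigma(p,p')|(n+W)$ and $n'=2n+2W$. The degree $(e|n)(q,x)*\sigma_{R_1}(q,q')$ belongs to $L_{n+W}$. Two applications of (3) therefore give
$$(e|n)(q,x)*\sigma_{R_1}(q,q')\le\sigma_G(x,x')*c*(e'|n')(q',x').$$
It remains to show that $c\le\sigma(p|n,p'|n')$. Since $c\le\sigma(p,p')$, for all $x_1,x_2,q_1$ there is $q_2$ with
$$(b|n)(x_1,q_1)*\sigma_G(x_1,x_2)*c\le\sigma_{R_2}(q_1,q_2)*b'(x_2,q_2).$$
The left side belongs to $L_{n'}$. By (3) we may replace $b'$ by $b'|n'$, which proves the required bound.

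For (C3), define $c$ in the same way from its witness $p'$. Then $\Sigma_{uc}(\sigma)\le c$ by (3), and again $c\le\sigma(p|n,p'|n')$.

For (C0), put $c=i(p)|W$. The same two steps give $i_{R_1}(q)\le i_G(x)*c*(e|2W)(q,x)$ and $c\le i(p|2W)$. ∎

Let $F_\omega$ be the Ackermann function of the fast-growing hierarchy. The class ACK consists of the problems decidable in time $F_\omega(g(n))$ for some primitive recursive $g$. Completeness for ACK refers to primitive recursive reductions [16].

A sequence in a disjoint union of $\tau$ copies of $\mathbb N^d$ is *bad* if no term is componentwise at most a later term in the same copy. We use the following form of the length bound for Dickson's lemma [16], [17]. There is a primitive recursive $g$ such that a bad sequence whose $j$th term has all entries below $2^{j+t}$ has length at most $F_\omega(g(d+\tau+t))$.

**Theorem 2.** Let $L$ satisfy ACC. From an instance over $L$ one can compute an integer $n$ for which the following are equivalent:

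1. there is a generalized solution;
2. there is a solution;
3. there is a controllability set contained in $L_n^d$.

If $L$ is finite, one can take $n=0$. In general, $n$ is at most Ackermannian in the size of the instance.

*Proof.* Theorem 1 gives 3) ⇒ 2), and 2) ⇒ 1) is trivial. Assume 1), and take $P\subseteq\hat L^d$ from Lemma 2. If $L$ is finite, then $L_0=\hat L$ and we are done.

Otherwise put $n_j=(2^{j+2}-2)W$, so that $n_0=2W$ and $n_{j+1}=2n_j+2W$. We build a forest whose nodes at depth $j$ have labels $p|n_j$ with $p\in P$. The roots are the witnesses for (C0) supplied by Lemma 3. A node is *stopped* if its label is entrywise at most the label of a proper ancestor. A stopped node has no children. The children of any other node are its finitely many witnesses for (C2) and (C3), again supplied by Lemma 3.

Let $P'$ be the set of labels of the unstopped nodes. The right sides of (C2) and (C3) are nondecreasing in $p'$. A stopped witness can therefore be replaced by the ancestor that stops it. Thus $P'$ is a controllability set.

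Define the *type* of $t\in\hat L$ to be its component if $\|t\|>0$, and $t$ itself otherwise. There are finitely many types, say $k$. If $s,t$ have the same type and $\|s\|\le\|t\|$, then $t\le s$. Hence the unstopped nodes of a branch give a bad sequence in $k^d$ copies of $\mathbb N^d$. Its $j$th term has entries at most $n_j<2^{j+W+1}$. Its length is therefore at most $\lambda=F_\omega(g(d+k^d+W+1))$, and we may take $n=n_\lambda$. ∎

**Algorithm 1.** Take $n$ from Theorem 2 and start with $P=L_n^d$. While some profile violates (C1), (C2) or (C3) relative to the current set, delete it. If the remaining set satisfies (C0), return $S_P$. Otherwise report that there is no solution.

No member of a controllability set contained in $L_n^d$ is ever deleted, so the algorithm is correct. Its running time is polynomial in $|L_n|^d$ and the size of the instance.

## IV. Fuzzy Simulation-Equivalence Control and Energy Games

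### A. Energy Games

**Definition 6.** An *energy game* has finite nonempty sets $A$ of actions, $O$ of observations and $Z$ of states. It has initial energies $\iota:Z_0\to[0,\infty)$, where $Z_0\subseteq Z$, and a partial weight function $w:Z\times A\times O\times Z\to\mathbb R$.

A *path* on a word $(a_0,o_0)\cdots(a_{n-1},o_{n-1})$ is a sequence $z_0,\dots,z_n$ such that $z_0\in Z_0$ and all weights $w(z_j,a_j,o_j,z_{j+1})$ are defined. Its *energy* is $\iota(z_0)$ plus the sum of these weights. A word is *safe* if all paths on it and on its prefixes have nonnegative energy.

A *strategy* is a set $Y$ with an element $y_0$ and maps $\mathrm{act}:Y\to A$ and $\mathrm{next}:Y\times O\to Y$. Its *plays* are the words with $a_j=\mathrm{act}(y_j)$, where $y_{j+1}=\mathrm{next}(y_j,o_j)$. The strategy is *finite* if $Y$ is finite, and *winning* if all its plays are safe.

This includes the usual partial-observation energy games with given initial credit [13]: label each transition by its action and by the observation of its target. We use two known results.

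- **(K1)** For integer weights and initial energies, the existence of a winning strategy is ACK-hard (Pérez [18]).
- **(K2)** For weights in $\{0,-1\}$ and initial energy $0$, it is EXPTIME-hard. This is the safety problem for games of imperfect information [19], [20], with weight $-1$ on the transitions into unsafe states.

We also need the following result on real weights. Counter machines are deterministic, have accepting and rejecting instructions, and start with empty counters.

**Proposition 1.** Let $0<\alpha<\beta$, with $\alpha/\beta$ irrational. From a two-counter machine $\mathcal M$ one can construct an energy game with two actions and one observation such that:

1. its weights lie in $\{0,\pm\alpha,\pm(\beta-\alpha),-\beta\}$, and its initial energies have the form $\beta+v-v'$ with $v,v'\in\{0,\alpha,\beta\}$;
2. every path on a safe word has energy at most $2\beta$;
3. a winning strategy exists if and only if $\mathcal M$ does not reject;
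4. a finite winning strategy exists if and only if $\mathcal M$ accepts or repeats a configuration.

*Proof.* See Appendix B. ∎

### B. Making a Supervisor Play a Game

The supervisor does not choose the events. Moreover, every behavior that a target specification permits must also be realized. We therefore need several supervisors that express different choices and yet produce the same closed-loop behavior. We obtain them from the fact that addition of sets of cost vectors is not cancellative.

Fix an active component of an arbitrary degree algebra $L$, with its $h,H,N,\Gamma$. For real $c\ge0$ define a degree $\langle c\rangle$ by
$$\langle0\rangle=1,\qquad \langle c\rangle=h^{-1}(\min\{c,N\})\quad(c>0).$$
This map is nonincreasing, with $\langle c\rangle*\langle c'\rangle=\langle c+c'\rangle$ and $H(\langle c\rangle)=\min\{c,N\}$. By Lemma 1, $\langle c\rangle\in L$ for $c\in\Gamma$. We apply it to vectors entrywise.

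By (1), for all degrees $s_i,t_j$,
$$s_1*\dots*s_k\le t_1*\dots*t_n,\quad \sum_iH(s_i)<N\quad\Longrightarrow\quad\sum_jH(t_j)\le\sum_iH(s_i).\tag{4}$$
In that case no $t_j$ is $0$, because $H(0)=N$.

**Definition 7.** A *signature system* for $A$ consists of a finite set $\Pi$ of *probes*, vectors $\rho$ and $\xi_a,\eta_a$ $(a\in A)$, and finite nonempty sets $\Xi,\Omega$ of vectors. All vectors lie in $(\Gamma\cap[0,\infty))^\Pi$. We require:

- **(G1)** $\xi_a+\eta_a=\rho$ for every $a$.
- **(G2)** For every other pair $\xi\in\{\xi_a:a\in A\}\cup\Xi$ and $\eta\in\{\eta_a:a\in A\}\cup\Omega$, there is $(\xi',\eta')\in\Xi\times\Omega$ with $\langle\xi+\eta\rangle\le\langle\xi'+\eta'\rangle$.
- **(G3)** For every $\xi\in\Xi$ there is a probe $\pi$ with $\xi(\pi)>\rho(\pi)$.

**Lemma 4.** The following signature systems exist.

1. For $A=\{1,\dots,K-1\}$ and any positive $\gamma\in\Gamma$: a system with two probes, $\rho=(2K\gamma,2K\gamma)$, $|\Xi|=2K$ and $|\Omega|=2$.
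2. For $N<\infty$ and any $\mu\in\Gamma\cap[N/2,N)$: a system with $|\Pi|=|\Xi|=|\Omega|=|A|$ in which every entry of $\rho$ is $\mu$.

*Proof.* 1) For integers $-2K\le s\le K$ and $0\le t\le K$, put
$$\xi[s]=\gamma\,(2K+s,\;K-s),\qquad\eta[t]=\gamma\,(t,\;K-t).$$
The sum $\xi[s]+\eta[t]$ depends only on $s+t$, and it equals $\rho$ when $s+t=0$. Take $\xi_a=\xi[-a]$, $\eta_a=\eta[a]$, and
$$\Xi=\{\xi[s]:1\le s\le K\ \text{ or }\ -2K\le s\le-K-1\},\qquad\Omega=\{\eta[0],\eta[K]\}.$$
Every pair in (G2) has $0<|s+t|\le2K$, and every such value of $s+t$ is attained on $\Xi\times\Omega$. For (G3), use the first probe if $s\ge1$ and the second if $s\le-K-1$.

2) Let $\Pi=A$, and let $\mathbf 1_a$ denote a unit vector. Put $\eta_a=\mu\mathbf 1_a$, $\xi_a=\rho-\eta_a$, and $\Xi=\Omega=\{N\mathbf 1_a:a\in A\}$. For every pair in (G2), some entry $a$ of $\xi+\eta$ is at least $N$. Hence $\langle\xi+\eta\rangle\le\langle N\mathbf 1_a+N\mathbf 1_a\rangle$. Condition (G3) holds because $N>\mu$. ∎

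**Theorem 3.** Consider an energy game with weights and initial energies in $\Gamma$, and a signature system for its actions. Let $\beta\in\Gamma$ be positive, with all weights at least $-\beta$. Put $B=\max\{\beta,\max_\pi\rho(\pi)\}$, and assume that
$$B<N,\quad\text{and}\quad E+B<N\ \text{ for the energy $E$ of every path on a safe word.}\tag{5}$$
Then one can construct a target instance $(G,R)$ over $L$, with $\Sigma_{uc}=0$, such that:

1. a generalized solution exists if and only if the game has a winning strategy;
2. a solution exists if and only if the game has a finite winning strategy.

The specification depends only on $O$, $\beta$ and the signature system. It has $|\Xi||\Omega|+2$ states.

*Proof.* Add to the game a new initial state $\bullet$ with $\iota(\bullet)=0$. Its only transitions are loops of weight $0$ on all pairs $(a,o)$. This changes neither the safe words nor (5).

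*Construction.* The event set is the disjoint union of $O$ and $\Pi$. The plant, the specification and the supervisor constructed below follow a common pattern.

- Every state $s$ has a vector $\mathrm{sig}(s)$. Its only transition on a probe $\pi$ is a loop of degree $\langle\mathrm{sig}(s)(\pi)\rangle$.
- There is a state $\top$ with signature $0$ and a loop of degree $1$ on each $o\in O$.
- There are *side states*, which have initial degree $1$ and move to $\top$ with degree $1$ on each $o\in O$. They are the elements $\xi\in\Xi$ in the plant, $\eta\in\Omega$ in the supervisor, and $(\xi,\eta)\in\Xi\times\Omega$ in the specification. Their signatures are $\xi$, $\eta$ and $\xi+\eta$, respectively.

The remaining states are *main states*. Marked degrees are $1$ unless stated otherwise. Unspecified initial and transition degrees are $0$.

The specification $R$ has one main state $q$, with signature $\rho$ and initial degree $1$. On each $o\in O$ it moves with degree $\langle\beta\rangle$ to itself and to every side state.

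The main states of $G$ are the pairs $(z,a)\in Z\times A$, with signature $\xi_a$. Their other data are as follows.

- The initial degree of $(z,a)$ is $\langle\iota(z)\rangle$ if $z\in Z_0$.
- Its marked degree is $0$ if $z\ne\bullet$.
- Whenever $w(z,a,o,z')$ is defined, it moves on $o$ to every $(z',a')$, $a'\in A$, with degree $\langle\beta+w(z,a,o,z')\rangle$.
- In addition, $(\bullet,a)$ moves on each $o$ to every side state with degree $\langle\beta\rangle$.

*From a strategy to a supervisor.* Let a winning strategy be given. The main states of $S$ are the elements $y\in Y$, with signature $\eta_{\mathrm{act}(y)}$. The state $y_0$ has initial degree $1$. On $o$, the state $y$ moves with degree $1$ to $\mathrm{next}(y,o)$ and to every side state. This supervisor is compatible, and it is finite if $Y$ is.

Let $\psi$ equal $1$ on the pairs
$$\big(q,((\bullet,\mathrm{act}(y)),y)\big),\qquad\big((\xi,\eta),(\xi,\eta)\big),\qquad\big(\top,(\top,\top)\big),$$
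and $0$ elsewhere. Within these pairs, every initial, marked and transition degree of $R$ is matched by an equal degree of $G\|S$. For the probes at $q$ this is (G1). Hence $R\subseteq G\|S$.

For the other simulation, let $\varepsilon(z,y)$ be the infimum of the energies of the paths that end in $z$ on plays leading the strategy to $y$. It is undefined if there is no such path. Since the strategy wins, $\varepsilon\ge0$ wherever it is defined. Put:

- $\phi(((z,\mathrm{act}(y)),y),q)=\langle\varepsilon(z,y)\rangle$ whenever $\varepsilon(z,y)$ is defined;
- $\phi((x,y),\nu)=1$ for a side state $\nu$ if $\langle\mathrm{sig}(x)+\mathrm{sig}(y)\rangle\le\langle\mathrm{sig}(\nu)\rangle$;
- $\phi((x,y),\top)=1$ for all $x,y$.

All other values are $0$. Call a state of $G\|S$ *matched* if it has the form $((z,\mathrm{act}(y)),y)$. By (G2), every unmatched state $(x,y)$ with $x,y\ne\top$ is related to some side state with degree $1$.

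Condition (S1) follows from this observation and from $\varepsilon(z,y_0)\le\iota(z)$. Condition (S2) holds because $f_R=1$. Condition (S3) is immediate at $\top$ and at the side states. At $q$ it holds for probes by (G1).

It remains to consider, at $q$, an $o$-transition from a matched state with $\varepsilon(z,y)$ defined. Its degree is $\langle\beta+w\rangle$, where $w=w(z,\mathrm{act}(y),o,z')$. Here we take $z'=\bullet$ if the plant moves to a side state. The number $\varepsilon'=\varepsilon(z',\mathrm{next}(y,o))$ is defined, and $0\le\varepsilon'\le\varepsilon(z,y)+w$. Thus
$$\langle\varepsilon(z,y)\rangle*\langle\beta+w\rangle\le\langle\beta\rangle*\langle\varepsilon'\rangle\le\langle\beta\rangle.$$
If the target is matched, $R$ answers with $q$. Otherwise it answers with a side state. Hence $G\|S\subseteq R$.

*From a supervisor to a strategy.* Now let $S$ be any generalized solution, with simulations $\psi,\phi$. We make no assumption on its form or its degrees. Call a pair $(a,y)$ *tight* if $H(\psi(q,((\bullet,a),y)))=0$.

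*Step 1: the tight pairs carry a strategy.* If $\xi$ is a side state of $G$, then $H(\psi(q,(\xi,y)))>0$ for all $y$. Otherwise, apply (S3) and (4) to the loop at $q$ on the probe $\pi$ given by (G3). This yields $\min\{\xi(\pi),N\}\le\rho(\pi)$, which is false.

Condition (S1) for $q$ gives $x,y_0$ with $i_G(x)=i_S(y_0)=\psi(q,(x,y_0))=1$. By (S2), $f_G(x)=1$. Since $x$ is neither $\top$ nor a side state, it has the form $(\bullet,a_0)$. So $(a_0,y_0)$ is tight.

Let $(a,y)$ be tight and $o\in O$. Applying (S3) and (4) to the $o$-loop at $q$ gives $x',y'$ with
$$H(o_G((\bullet,a),x'))+H(o_S(y,y'))+H(\psi(q,(x',y')))\le\beta.$$
The first term equals $\beta$, so the other two vanish. In particular $x'$ is not a side state. Hence $x'=(\bullet,a')$, the pair $(a',y')$ is tight, and
$$H(o_S(y,y'))=0.\tag{6}$$
Choose such a pair as $\mathrm{next}((a,y),o)$, and put $\mathrm{act}(a,y)=a$. This defines a strategy starting at $(a_0,y_0)$. It is finite if $S$ is.

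*Step 2: side states cannot be used at tight pairs.* We claim that for every tight $(a,y)$, every $z$, and every side state $\nu=(\xi,\eta)$ of $R$,
$$H(\phi(((z,a),y),\nu))+B\ge N.\tag{7}$$
Take $\pi$ from (G3) for $\xi$. Then $\delta=\min\{\xi(\pi)+\eta(\pi),N\}-\rho(\pi)$ is positive. For any state $v$ of $S$ put
$$U(v)=H(\psi(q,((\bullet,a),v))),\qquad V(v)=H(\phi(((z,a),v),\nu)).$$
Suppose that $U(v)+V(v)+B<N$. By (S3) for $\psi$ and (4), there is $v'$ such that, with $C=H(\pi_S(v,v'))$,
$$\xi_a(\pi)+C+U(v')\le U(v)+\rho(\pi).$$
In particular $V(v)+\xi_a(\pi)+C<N$. We may therefore apply (S3) for $\phi$ and (4) to the $\pi$-transition from $((z,a),v)$ to $((z,a),v')$. This gives
$$\rho(\pi)+\delta+V(v')\le V(v)+\xi_a(\pi)+C.$$
Adding the two inequalities yields $U(v')+V(v')\le U(v)+V(v)-\delta$.

If (7) failed, we could start at $v=y$ and repeat this step indefinitely. That contradicts $U+V\ge0$.

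*Step 3: the strategy wins.* Suppose not, and take a shortest unsafe play, with tight pairs $(a_j,y_j)$ for $0\le j\le n$. It has a path $z_0,\dots,z_n$ whose successive energies $E_j$ end with $E_n<0$. By (5), $E_j+B<N$ for all $j\le n$. We prove by induction that
$$H(\phi(((z_j,a_j),y_j),q))\le E_j.\tag{8}$$

The state $((z_0,a_0),y_0)$ has initial degree $\langle E_0\rangle$. By (S1) and (4), $\phi$ relates it with cost at most $E_0$ to $q$ or to a side state. Inequality (7) excludes the side states.

Assume (8) for some $j<n$. By (6), the transition to $((z_{j+1},a_{j+1}),y_{j+1})$ has cost at most $\beta+E_{j+1}-E_j$. So the costs on the left side of (S3) add up to at most $E_{j+1}+\beta<N$. All transitions of $R$ from $q$ on events in $O$ have cost $\beta$. By (4), the new state is therefore related with cost at most $E_{j+1}$ to $q$ or to a side state. Again (7) excludes the side states.

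For $j=n$, inequality (8) makes a cost negative, which is impossible. ∎

## V. Complexity of Fuzzy Simulation-Equivalence Control

We can now prove the main result.

**Theorem 4.** Let $*$ be a continuous t-norm and $L$ a degree algebra. Both the target problem and the range problem over $L$ are:

1. in P if every element of $L$ is idempotent;
2. EXPTIME-complete if $L$ is finite and has a non-idempotent element;
3. ACK-complete if $L$ is infinite and satisfies ACC;
4. undecidable if $L$ does not satisfy ACC.

The same classification holds for generalized solutions. All lower bounds hold with $\Sigma_{uc}=0$. In case 4), one fixed specification with 14 states and three events suffices, and the plant degrees can be confined to a fixed finite subset of $L$.

Moreover, $L$ satisfies ACC if and only if every instance over $L$ that has a generalized solution also has a solution.

*Proof.* In cases 1)–3), the two kinds of solvability coincide by Theorem 2. In these cases Lemma 1 also lets us evaluate terms by integer arithmetic on costs.

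1) Here $\hat L=L$. By Theorem 2, an instance is solvable if and only if it has a controllability set in $L^d$. This condition involves only the restrictions of $*$ and $\to$ to $L$, and these are the same as for the minimum. So the instance is solvable for $*$ exactly when it is solvable for the minimum.

For the minimum, $R_1\subseteq R_2$ is necessary by transitivity. Given this, solvability is equivalent to $R_1\subseteq G$ and $G\|R_1^+\subseteq R_2$ [12, Theorem 2]. Each test takes polynomial time by the iteration of [10]. Start from the greatest relation satisfying (S2), repeatedly lower an entry violating (S3) to its largest permitted value, and finally check (S1). The entries stay in $L$, so each is lowered at most $|L|$ times.

2) Algorithm 1 with $n=0$ runs in exponential time. For hardness, choose an active component and scale it so that $\Gamma=\mathbb Z$. Then $2\le N<\infty$. Apply Theorem 3 to the games of (K2), with $\beta=1$ and the second system of Lemma 4 for $\mu=N-1$. All paths on safe words have energy $0$, and $B=N-1$, so (5) holds. The reduction is polynomial.

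3) Algorithm 1 gives membership in ACK. For hardness, choose an active component with $N=\infty$ and scale it so that $\Gamma=\mathbb Z$. Apply Theorem 3 to the games of (K1). Use the first system of Lemma 4 with $\gamma=1$, and a positive integer $\beta$ bounding the absolute weights. Condition (5) is automatic, and the reduction is primitive recursive.

4) Some active component has a noncyclic, hence dense, group $\Gamma$. Choose $\beta\in\Gamma$ with $0<8\beta<N$. A finitely generated subgroup of $\mathbb Q\beta$ is cyclic, so $\Gamma$ has an element outside $\mathbb Q\beta$. Reducing it modulo $\beta$ gives $\alpha\in\Gamma\cap(0,\beta)$ with $\alpha/\beta$ irrational.

Apply Theorem 3 to the games of Proposition 1, using the first system of Lemma 4 with $K=3$ and $\gamma=\beta$. Then $B=6\beta$, and energies on safe words are at most $2\beta$, so (5) holds. There are three events. The specification has $6\cdot2+2=14$ states and does not depend on $\mathcal M$. Only finitely many fixed elements of $L$ occur, so the reduction is effective.

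A generalized solution exists if and only if $\mathcal M$ does not reject. This property is $\Pi^0_1$-hard, because two-counter machines simulate Turing machines [21].

A solution exists if and only if $\mathcal M$ accepts or repeats a configuration. This property is $\Sigma^0_1$-hard. To see this, let $\mathcal M$ simulate a Turing machine equipped with a step counter, and accept if it halts. If it does not halt, then $\mathcal M$ visits infinitely many configurations and, being deterministic, repeats none.

Finally, the machine that increments one counter forever yields an instance with a generalized solution but no solution. Together with Theorem 2, this proves the last assertion. ∎

**Corollary 1.** For max-product FDESs the following hold.

1. There is a fixed specification, with rational degrees, 14 states and three fully controllable events, for which the existence of a solution is $\Sigma^0_1$-complete over plants with rational degrees. Hardness needs only the plant degrees $0,\frac12,\frac23,\frac16,\frac29$ and $3^{-k}$ for $0\le k\le9$.
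2. For this specification, no computable function of the plant bounds the size of a smallest solution.
3. For each fixed $\lambda\in(0,1)$, the target and range problems with degrees in $\{0\}\cup\{\lambda^k:k\ge0\}$ are ACK-complete.

*Proof.* Here $h(t)=-\ln t$ and $N=\infty$. Taking $\alpha=\ln2$ and $\beta=\ln3$ in case 4) gives hardness with the listed degrees.

For each $n$, the existence of an $n$-state solution is a first-order statement about the ordered field of reals, so it is decidable [22]. This gives membership in $\Sigma^0_1$. It also shows that a computable size bound would make the problem decidable.

Part 3) is case 3) of Theorem 4. ∎

**Corollary 2.** For the Łukasiewicz t-norm $s*t=\max\{s+t-1,0\}$ and rational degrees written in binary, the target and range problems are EXPTIME-complete. Hardness holds for the degrees $0,\frac12,1$.

*Proof.* Let $k$ be the product of the denominators. The instance lies over the degree algebra $\{0,1/k,\dots,1\}$. Algorithm 1 handles $(k+1)^d$ profiles, which is exponential in a polynomial of the input length. Hardness is case 2) of Theorem 4. ∎

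**Corollary 3.** The minimum is the only continuous t-norm for which the target problem is decidable over every degree algebra.

*Proof.* For the minimum, case 1) always applies. Any other continuous t-norm has a component. Two degrees in it with incommensurable costs generate an algebra without ACC. ∎

**Remark 1.** Under the minimum, a target instance with $\Sigma_{uc}=0$ is solvable exactly when $R\subseteq G$. Our lower bounds concern this same fully controllable, fully observed situation. They arise because a non-idempotent degree that suits one branch of the plant also rescales all the other branches.

## VI. Conclusion

We have characterized the existence of a fully observing supervisor for fuzzy simulation equivalence over every continuous t-norm, and classified its complexity over every finitely generated algebra of degrees. The ascending chain condition is the exact boundary both for decidability and for the sufficiency of finite supervisors. In particular, the max-min controllability test of [12] has no decidable counterpart for max-product FDESs with rational degrees.

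Our lower bounds use nondeterministic plants and specifications, so deterministic subclasses deserve a separate study. We also leave open the corresponding classifications for fuzzy bisimulation and for t-norms that are only left-continuous.

## Appendix A: Proof of Lemma 2

We associate a cost function $H_k:[0,1]\to[0,N_k]$ with each interval $[u_{k-1},u_k]$. If its interior is an active component, use the $H$ and $N$ of that component. Otherwise put $N_k=1$, and let $H_k(t)$ be $0$ for $t\ge u_k$ and $1$ for $t<u_k$. Each $H_k$ is nonincreasing and satisfies (1). In the second case this holds because $u_k$ is idempotent.

For $t\in[u_{k-1},u_k]$, the vector $(H_1(t),\dots,H_m(t))$ has the form
$$(0,\dots,0,\;n,\;N_{k+1},\dots,N_m),\qquad0\le n\le N_k.$$
By Lemma 1, the elements of $\hat L$ correspond bijectively to the vectors of this form with $n\in\mathbb N\cup\{\infty\}$. For $s,t\in\hat L$, we have $s\le t$ if and only if $H_k(s)\ge H_k(t)$ for all $k$.

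For $\theta\in[0,1)^m$ and $t\in[0,1]$, define $t^\theta,t_\theta\in\hat L$ by
$$H_k(t^\theta)=\lfloor H_k(t)+\theta_k\rfloor,\qquad H_k(t_\theta)=\lceil H_k(t)-\theta_k\rceil,$$
leaving $\infty$ unchanged. Both roundings are monotone and fix the integers, so they preserve the form above. Thus $t^\theta$ and $t_\theta$ are well defined and nondecreasing in $t$, and both equal $t$ when $t\in\hat L$.

Let $\theta\oplus t$ be the vector whose $k$th entry is the fractional part of $H_k(t)+\theta_k$, or $\theta_k$ if $H_k(t)=\infty$. We claim that for $a,a'\in\hat L$, for $s,s',c\in[0,1]$, and for $\theta'=\theta\oplus c$,
$$s*a\le a'*c*s'\quad\Longrightarrow\quad s^\theta*a\le a'*c^\theta*(s')^{\theta'},\tag{9}$$
$$s*a*c\le a'*s'\quad\Longrightarrow\quad s_\theta*a*c^\theta\le a'*(s')_{\theta'}.\tag{10}$$

It suffices to compare costs for each $k$, and we drop this index. Write $E,E',A,A',C$ for the costs of $s,s',a,a',c$. Each of $A,A',N$ is an integer or $\infty$. If $C$ is finite, the cost of $c^\theta$ is the integer $\hat C=C+\theta-\theta'$.

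For (9), if $E+A\ge N$, then $\lfloor E+\theta\rfloor+A\ge N$ and we are done. Otherwise the hypothesis gives $E+A\ge A'+C+E'$, with all terms finite. Equivalently,
$$(E+\theta)+A\ge A'+\hat C+(E'+\theta').$$
Taking floors proves (9).

For (10), first suppose that $E+A+C\ge N$. If $N=\infty$, one of these terms is infinite and remains so after rounding. If $N<\infty$, then
$$(E-\theta)+A+\hat C=E+A+C-\theta'>N-1,$$
so $\lceil E-\theta\rceil+A+\hat C\ge N$. In both cases we are done. Otherwise $E+A+C\ge A'+E'$, with all terms finite. Equivalently,
$$(E-\theta)+A+\hat C\ge A'+(E'-\theta').$$
Taking ceilings proves (10).

Now let $S$ be a generalized solution with simulations $\psi,\phi$. Define a supervisor $\hat S$ with states $(y,\theta)$ as follows.

- For $c=i_S(y)$, the state $(y,\mathbf 0\oplus c)$ has initial degree $c^{\mathbf 0}$.
- The state $(y,\theta)$ has marked degree $f_S(y)^\theta$.
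- For $c=\sigma_S(y,y')$, there is a $\sigma$-transition of degree $c^\theta$ from $(y,\theta)$ to $(y',\theta\oplus c)$.

All other initial and transition degrees are $0$. Put
$$\hat\psi(q,(x,y,\theta))=\psi(q,(x,y))^\theta,\qquad\hat\phi((x,y,\theta),q)=\phi((x,y),q)_\theta.$$

Implication (9) turns each condition for $\psi$ into the corresponding condition for $\hat\psi$. Implication (10) does the same for $\phi$ and $\hat\phi$. In both cases, (S1) is the case $s=1$, $\theta=\mathbf 0$; (S2) is the case $s'=1$; and (S3) is the general case. The degrees set to $0$ impose no condition on $\hat\phi$. Compatibility is preserved because $c\ge\Sigma_{uc}(\sigma)\in\hat L$ implies $c^\theta\ge\Sigma_{uc}(\sigma)$.

Thus $\hat S$ is a generalized solution whose simulations take values in $\hat L$. The proof of Theorem 1 now yields a controllability set contained in $\hat L^d$. ∎

## Appendix B: Proof of Proposition 1

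We encode counters by an irrational rotation. Irrational constants are a known source of undecidability for timed automata [23], and storing all differences of variables is the idea of difference bound matrices [24]. The difficulty here is that energy constraints are non-strict inequalities, so they cannot directly certify that a counter is nonzero. We overcome this with two moving thresholds.

**Programs.** A *program* has finitely many locations, one of them initial, and six real variables
$$\mathit{zero},\ \mathit{top},\ c_1,\ c_2,\ \mathit{lo},\ \mathit{hi},\qquad\text{with initial values}\qquad0,\ \beta,\ 0,\ 0,\ \alpha,\ \alpha.$$
Each location has at most two outgoing edges, named $1$ and $2$. An edge carries a test $v\ge v'$, or an assignment $v:=v'+\kappa$ with $\kappa\in\{0,\pm\alpha,\pm(\beta-\alpha)\}$. The variables $\mathit{zero}$ and $\mathit{top}$ are never assigned. An edge is *executable* if its test holds or its assigned value lies in $[0,\beta]$, respectively.

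**From programs to games.** The actions are $1$ and $2$, and there is one observation. The states are the triples $(k,v,v')$, where $k$ is a location and $v,v'$ are variables, together with a state $\dagger$ that has no outgoing transitions. The triples at the initial location are initial, with energy $\beta+v-v'$ evaluated at the initial values.

Consider an edge $a$ from $k$ to $k'$. It gives each variable $v$ the old value of some variable $s(v)$ plus a constant $\kappa_v$. Except for an assigned variable, $s(v)=v$ and $\kappa_v=0$. The transitions on action $a$ are as follows.

- For all $v,v'$, there is a transition from $(k,s(v),s(v'))$ to $(k',v,v')$ with weight $\kappa_v-\kappa_{v'}$.
- If the edge tests $v\ge v'$, there is also a transition from $(k,v,v')$ to $\dagger$ with weight $-\beta$.

If $k$ has no edge named $a$, the only $a$-transition at $k$ goes from $(k,\mathit{zero},\mathit{top})$ to $\dagger$, with weight $-\beta$.

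Suppose that an executable sequence of edges leads to location $k$. By induction, exactly one path on this sequence ends in each $(k,v,v')$, and its energy is the current value of $\beta+v-v'\in[0,2\beta]$. Every other path on it ends in $\dagger$, with energy in $[0,\beta]$.

The first non-executable action produces negative energy. A failed test or a missing edge does so at $\dagger$. An assigned value $v>\beta$ does so at $(k',\mathit{zero},v)$, and an assigned value $v<0$ does so at $(k',v,\mathit{top})$.

Hence the safe words are exactly the executable sequences, and assertions 1) and 2) hold. There is only one observation, so a winning strategy amounts to an infinite executable sequence. A finite winning strategy amounts to an ultimately periodic one.

**From counter machines to programs.** Encode $n\in\mathbb N$ by $\bar n=n\alpha\bmod\beta\in[0,\beta)$. This encoding is injective. Between instructions we maintain the following invariant.

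> The variable $c_i$ encodes counter $i$. The variables $\mathit{lo}$ and $\mathit{hi}$ are the least and greatest of $\bar1,\dots,\bar m$, where $m$ is the maximum of $1$ and all counter values reached so far.

In particular, $0<\mathit{lo}\le\mathit{hi}<\beta$. The invariant holds initially. Below, $c$ is the variable of the counter concerned, and $n$ is the value of that counter.

*Increment.* First choose $c:=c+\alpha$ or $c:=c+\alpha-\beta$. Since $\overline{n+1}\ne0$, exactly one choice is executable, and it produces $\overline{n+1}$. Next, either test $c\ge\mathit{lo}$, or test $\mathit{lo}\ge c$ and assign $\mathit{lo}:=c$. Finally, either test $\mathit{hi}\ge c$, or test $c\ge\mathit{hi}$ and assign $\mathit{hi}:=c$. This restores the invariant.

*Zero test and decrement.* The zero branch tests $\mathit{zero}\ge c$, and the nonzero branch tests $c\ge\mathit{lo}$. By the invariant, exactly the correct branch is executable.

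The nonzero branch then chooses $c:=c-\alpha$ or $c:=c+\beta-\alpha$, and tests $\mathit{hi}\ge c$. One choice produces $\overline{n-1}$, which passes the test. The other is executable only when it produces $\beta$, which fails the test.

*Halting.* An accepting location has a loop testing $\mathit{zero}\ge\mathit{zero}$. A rejecting location has no edges.

Thus every instruction can be simulated, and every completed simulation of an instruction is correct. An infinite executable sequence exists exactly when $\mathcal M$ does not reject. This proves 3).

If $\mathcal M$ accepts or repeats a configuration, an infinite execution visits only finitely many program configurations. So there is an ultimately periodic one.

Conversely, take an ultimately periodic executable sequence, and suppose that $\mathcal M$ does not accept. The sequence of edges is also ultimately periodic. Each $c_i$ is changed only by adding constants, so it changes by a fixed amount over each period of this sequence. Since $c_i$ stays in $[0,\beta]$, that amount is $0$. The encoding is injective, so $\mathcal M$ repeats a configuration. This proves 4). ∎
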